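# A Taxed Prediction Market for Sequential Advice with Informed Attackers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online forecasting under quadratic loss when advice arrives in sequence from $N$ identities. An unknown $n$ of them are honest Bayesians who take all earlier reports into account. The rest are sybils, who may front-run the honest experts or even know the label. Such attackers can make an influence-limiting market discard almost all the honest information.

We show that a market which taxes the square of its trading volume keeps any fraction below $1/(2+2\sigma)$ of this information, where $\sigma^2\in[0,1]$ is the attackers' share of the available information. With full feedback it pays an additive overhead of $O(n\log(eN/n))$, plus a bias term that vanishes when honest participation is scheduled in advance.

Exponential time suffices to keep everything. Nevertheless, for every $\sigma>0$, our fraction cannot be exceeded by a per-identity reputation system with comparable overhead, or by an efficient statistical query algorithm with the precision of $n^{2-\Omega(1)}$ samples. Nor can it be exceeded in polynomial time with polynomial overhead, unless polynomial-size circuits can weakly learn disjunctions under constant adversarial noise.

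## 1 Introduction

A platform that collects forecasts from the public would like to predict as well as it could if it knew which accounts were genuine. When each genuine forecaster builds on what has already been said, this ideal is easy to describe: on every item, adopt the forecast of the last honest expert. Kutty and Sami [1] proposed to approach it by simulating a prediction market. Each identity starts with a small budget and is paid for the improvement it makes to the price. Copying earns nothing, and nobody can do more net damage than their initial budget.

Those authors point out that their accounting is myopic: it measures each trade against the preceding price. It also excludes honest experts who react to a changing attack. The first limitation is serious. A sybil who announces news just before an honest expert collects that expert's reward, and can later spend it to erase the expert's contribution. Every account stays solvent while the output becomes worthless. How much of the honest information can a market deliver in its *final* forecast?

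We answer this question for quadratic loss. Our market charges the traders on an item, in total, the square of the distance that the price has travelled. The tax acts as a bid–ask spread that widens with every trade, so a forecast that has been absorbed can never be wholly undone. We assume that honest experts are Bayesian given the earlier reports, the attackers' included. We assume no stationarity and place no limit on what attackers know. Up to the overhead and bias terms, the market keeps the fraction

$$\rho(\sigma)=\frac1{2+2\sigma}$$

without knowing $\sigma$. This is one half when the attackers add nothing to the last honest forecast, and it is never below one quarter. The result covers vector-valued labels and the partial feedback of [1].

We then prove three lower bounds that meet this curve at every $\sigma>0$. The bounds for reputation systems and for statistical queries are unconditional, under the restrictions on overhead and precision given in the abstract. The bound for all polynomial-time algorithms is a reduction from weak agnostic learning of disjunctions. All three use a martingale that is extremal for Doob's maximal inequality, whose constant 4 thus becomes the price of defending against insiders.

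**Related Work:** Budget-limited trading is due to Resnick and Sami [2] and was extended to partial feedback in [1]. We borrow it, together with the logarithmic analysis of budget growth. Their bounds concern incremental loss, and the attack below shows that they do not control the final forecast. Kanade and Steinke [3] derive hardness for adversarial sleeping experts from an open learning problem. Our reduction must in addition keep every honest expert exactly Bayesian. Robust aggregation for a single event is studied in [4, 5].

Spreads as a defence against informed traders go back to Glosten and Milgrom [6]. Without budget limits, our price update is the enclosing-ball rule of Zarrabi-Zadeh and Chan [7], and our accounting gives a pathwise Doob inequality of the kind proved by Acciaio et al. [8]. The hard martingale is a discrete version of the classical extremal one [9]. Our first lower bound resembles the symmetry obstruction to local community detection [10], and our second uses the method of Feldman et al. [11].

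## 2 Model and Results

Labels and forecasts lie in a compact convex set $X\subset\mathbb R^d$ of diameter at most 1. We translate the prior forecast to $0\in X$, so a fair binary label has $X=[-\frac12,\frac12]$. The *gain* of a forecast $p$ on label $y$ is its reduction in loss,

$$g(p)=\|y\|^2-\|y-p\|^2=2\langle p,y\rangle-\|p\|^2 .$$

There are $N$ identities, of which an unknown set $H$ of size $n\ge1$ is honest. For each item $t=1,\dots,m$, some identities report forecasts in some order, each at most once. The learner then makes its own forecast. An *instance* consists of $H$ and a rule for drawing the reports and the label $y_t$, which may depend on the past. We make one assumption.

> **Honesty.** Every report by a member of $H$ equals the conditional expectation of $y_t$ given the learner's history and the reports on item $t$ up to and including this one, with their names.

An expert who also conditions on private information satisfies this by the tower property.

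Let $q_t^*$ be the last honest report on item $t$, or $0$ if there is none. Let $\bar y_t$ be the conditional expectation of $y_t$ given the history and all reports on the item. Define

$$I=\sum_t E\|q_t^*\|^2,\qquad J=\sum_t E\|\bar y_t-q_t^*\|^2,\qquad \zeta=\Big|\sum_t E\langle q_t^*,y_t-q_t^*\rangle\Big| ,$$

and put $\sigma=\sqrt{J/(I+J)}$, with $0/0=0$.

Following the last honest expert yields expected gain within $2\zeta$ of $I$. The *selection bias* $\zeta$ can be nonzero because being last may itself be informative. It vanishes if the honest speakers are scheduled in advance and condition on that schedule. In that case $I+J$ is the gain of the Bayes-optimal predictor: $I$ is the honest information, and $J$ is what the transcript reveals beyond it.

We say that an algorithm **keeps $\alpha$ at $\sigma_0$ with overhead $B$** if, with full feedback, its expected total gain is at least

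$$\alpha I-2\zeta-B$$

on every instance with $\sigma\le\sigma_0$. The algorithm may know $N$, $n$ and $m$. Since the loss is $\frac12$-exp-concave, exponential weighting over all $\binom Nn$ candidates for $H$ keeps $\alpha=1$ with overhead $2n\ln(eN/n)$ [12].

The untaxed market of [1, 2], run with full feedback, keeps no positive fraction in the long run, even at $\sigma=0$. Take fair labels, one honest expert who reports the label, and two sybils. The sybils first build up full influence and a small reserve by reporting the label ahead of the expert. From then on, one sybil reports the label first and earns $1/4$. The expert speaks next. The other sybil then resets the price to $0$ and pays $1/4$. They exchange roles on every item, and the market outputs the prior forever.

**The taxed market.** The parameters are $\lambda\ge0$ and $\epsilon\in(0,1]$. Each identity $j$ has a reputation $R_j$, initially $e^{-\lambda}$. Each item opens with price $c=0$ and volume $r=0$. When $j$ reports $q$, let $u$ be the unit vector from $c$ towards $q$ (zero if $q=c$), and set

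$$b=\tfrac12\big(\|q-c\|-r\big)_+,\qquad w=\min\{1,R_j/4\},\qquad c'=c+wb\,u,\qquad r'=r+wb .$$

The new price $c'$ lies between $c$ and $q$, and hence in $X$. Write $c_t$ and $r_t$ for the closing values. The learner's forecast is $c_t$.

An independent coin then selects the item for inspection with probability $\epsilon$. In the feedback model of [1], this means raising the forecast to the inspection threshold, which costs at most one unit of gain. With full feedback we take $\epsilon=1$, and inspection is free. On inspected items only, each speaker's reputation changes by the payment

$$\Pi=\big[g(c')-g(c)\big]-\big[r'^2-r^2\big].$$

Let $z=\langle u,y-q\rangle$. If $b>0$ then $\langle u,y-c\rangle=r+2b+z$. Hence in all cases

$$\Pi=2wb\big((2-w)b+z\big)\ \ge\ w\,(2b^2+2bz). \tag{1}$$

**Theorem 1** *(Limited Damage) For arbitrary reports and labels, all reputations stay positive, and*

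$$\sum_t E\,g(c_t)\ \ge\ \sum_t E\,r_t^2-Ne^{-\lambda}/\epsilon .$$

*Proof.* Since $|z|\le1$, (1) gives $\Pi\ge-w/2\ge-R_j/8$, so reputations stay positive. All payments made therefore total at least $-Ne^{-\lambda}$. The payments on an inspected item telescope to $g(c_t)-r_t^2$, which is independent of that item's coin. Take expectations and divide by $\epsilon$. ∎

The learner therefore gains at least the tax revenue, up to the initial endowment. The next theorem shows that an attacker can suppress honest information only by making this revenue large.

**Theorem 2** *(Information Kept) On every instance, the expected total gain of the taxed market is at least*

$$\frac{I}{2+2\sigma}-\zeta-13\sqrt{\frac{I\,n(\lambda+1)}{\epsilon}}-\frac{Ne^{-\lambda}}{\epsilon}-\epsilon m .$$

*The last term is absent with full feedback.*

Fix $\theta>0$ and use $13\sqrt{IA}\le\theta I+43A/\theta$. With $\lambda=\ln(N/n)$, the market keeps $\rho(\sigma_0)-\theta$ at every $\sigma_0$ simultaneously, with overhead $O(n\log(eN/n))$. If $n$ is unknown, $\lambda=\ln N$ gives overhead $O(n\log eN)$. Under partial feedback, tuning $\epsilon$ makes the additive cost $O(\sqrt{mn\log eN})$.

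*Proof.* We first show that honest experts are seldom held back by their budgets. Let $\Psi(R)=\ln\frac R{1+R}$, which is increasing and negative. For $x\ge-\frac12$,

$$\Psi(R(1+x))-\Psi(R)=-\ln\Big(1-\frac{x}{(1+x)(1+R)}\Big)\ge\frac{x}{(1+x)(1+R)}\ge\frac{x-2x^2}{1+R}.$$

Condition on everything up to and including a report by an honest expert with reputation $R$. Then $z$ has mean zero and lies in an interval of length 1, so $Ez^2\le\frac14$. Put $a=w/R\le\frac14$ and $x=a(2b^2+2bz)\ge-\frac18$. Since $b\le\frac12$, we have $Ex=2ab^2$ and $Ex^2\le2a^2b^2$. Thus $E(x-2x^2)\ge ab^2$.

By (1), the reputation after an inspection is at least $R(1+x)$. The expected change in $\Psi$ is therefore at least $\epsilon ab^2/(1+R)\ge0$. When $w<1$ we have $a=\frac14$ and $R<4$, so it is at least $\epsilon b^2/20$. Because $\Psi(e^{-\lambda})\ge-(\lambda+1)$, summing over all honest reports gives

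$$E\sum b^2\,\mathbf 1[w<1]\ \le\ 20\,n(\lambda+1)/\epsilon . \tag{2}$$

Every trade increases $r$ by exactly the distance that $c$ moves. Hence, for any fixed point $p$, the quantity $\|p-c\|-r$ never increases during an item. In particular $\|c_t\|\le r_t$. Just after a report $q$ we have $\|q-c'\|-r'\le2(1-w)b$. So the shortfall $s_t=(\|q_t^*-c_t\|-r_t)_+$ is at most $2b\,\mathbf 1[w<1]$, evaluated at the last honest report. It is zero if there is no such report.

For random sequences, write $(U,U')=\sum_tE\langle U_t,U'_t\rangle$ and $|U|^2=(U,U)$. By (2),

$$|s|^2\le80\,n(\lambda+1)/\epsilon .$$

Put $T=|r|+|s|$. Both $|c|$ and $|q^*-c|$ are at most $T$, so the parallelogram law gives

$$|c-q^*/2|^2\le T^2-I/4 .$$

Let $G=\sum_tE\,g(c_t)=2(c,\bar y)-|c|^2$ and $e=\bar y-q^*$. Then

$$G=I-|q^*-c|^2+2(c-q^*/2,\,e)+(q^*,e)\ \ge\ I-T^2-2\sqrt{J\,(T^2-I/4)}-\zeta . \tag{3}$$

If $I=0$, Theorem 1 suffices. Otherwise write $\rho=\rho(\sigma)$. We have

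$$\frac JI=\frac{\sigma^2}{1-\sigma^2},\qquad \rho-\frac14=\frac{1-\sigma}{4(1+\sigma)},\qquad 1-2\rho=\frac{\sigma}{1+\sigma}.$$

These identities show that the right side of (3) equals $\rho I-\zeta$ at $T^2=\rho I$. It decreases in $T^2$, so $G\ge\rho I-\zeta$ whenever $T^2\le\rho I$.

If instead $T^2>\rho I$, then $|r|^2\ge\rho I-2\sqrt{\rho I}\,|s|$. Apply Theorem 1, using $2\sqrt{80\rho}\le13$. Finally, inspections cost at most $\epsilon m$ in expectation. ∎

**A hard scenario.** For the rest of this section, fix $\sigma_0\in(0,1]$ and $\alpha>\rho(\sigma_0)$. The lower bounds use labels $\pm\frac12$, full feedback, and independent, identically distributed items.

Choose a rational $\beta\in(\frac12,1)$ with $2\beta-1<\sigma_0$ and $1/(4\beta)<\alpha$. Let $K\ge2$ and $h=(1-\beta)/K$. Draw three independent variables:

- a uniform sign $S$;
- a bit $f$ with mean $\beta$;
- a peak $M\in\{1,\dots,K\}$ with $\Pr[M\ge i]=\frac2{i(i+1)}$ for $i\le K$.

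The item has $K$ consecutive *slots*, and everyone who speaks in slot $i$ reports

$$q_i=\begin{cases}S\,h\,i&i\le M,\\ S\,h\,M/2&i>M.\end{cases}$$

Given $(S,M,f)$, the label has mean $\mu=q_M$ if $f=1$, and $\mu=(q_K-\beta q_M)/(1-\beta)$ if $f=0$. In both cases $|\mu|\le\frac12$. We call $(S,M,f,y)$ the *scenario* and write $f_i=f\,\mathbf 1[M=i]$.

Since $\Pr[M>i\mid M\ge i]=i/(i+2)$ for $i<K$, the sequence $q_i$ is a martingale. Also $E[y\mid S,M]=q_K$, and $\mu=q_i$ when $f_i=1$. Therefore

$$E[\,y-q_i\mid q_1,\dots,q_i\,]=0,\qquad E[\,f_i\,(y-q_i)\mid q_1,\dots,q_i\,]=0 . \tag{4}$$

If the speakers' names were independent of the scenario, no learner could gain more than $V=Eq_K^2$ per item in expectation. We will arrange for the last honest expert to speak at the peak when $f=1$, while the names appear to be independent.

**Lemma 1** *There are $K$ and $\delta,\gamma\in(0,1)$ with the following property. Suppose the slots are filled with names by a random rule that depends on the scenario only through $(M,f)$, and that*

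*(a) for every filling of slots $1,\dots,i$ with an honest name in slot $i$, its probability given the scenario is an affine function of $f_i$ alone;*

*(b) $\Pr[q^*\ne fq_M]\le\delta$.*

*Then Honesty holds, $\sigma\le\sigma_0$, and $\alpha I-2\zeta\ge(V+\gamma)m$.*

*Proof.* By (a) and (4), $y-q_i$ has mean zero given any such filling and $q_1,\dots,q_i$. These determine the reports up to the honest speaker, so Honesty follows.

Suppose first that $q^*=fq_M$ always. Then $\zeta=0$ and $I/m=\beta h^2EM^2$. The reports are independent of $y$ given $(S,M,f)$, so Jensen's inequality gives $J/m\le E(\mu-q^*)^2$. Using $K^2\Pr[M=K]\le2$, we obtain

$$V\le h^2\Big(\frac{EM^2}{4}+2\Big),\qquad E(\mu-fq_M)^2\le h^2\,\frac{(\beta-\frac12)^2EM^2+2}{1-\beta}.$$

Now $EM^2=\sum_{i\le K}\frac{2(2i-1)}{i(i+1)}$ tends to infinity with $K$. Thus $mV/I\le\frac1{4\beta}+o(1)$ and $\sigma\le2\beta-1+o(1)$. Fix $K$ so that these bounds are strictly below $\alpha$ and $\sigma_0$.

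Under (b), each of $I/m$, $\zeta/m$ and $E(\mu-q^*)^2$ changes by $O(\delta)$. Small enough $\delta$ and $\gamma$ therefore suffice. ∎

An honest expert who spoke only at peaks would stand out. We conceal this with occasional crowds. Fix an integer $\Lambda\ge K/\delta$. The **crowd rule** chooses among these mutually exclusive outcomes:

- With probability $(1-K/\Lambda)f$, one honest expert speaks, in slot $M$.
- For each $i$, with probability $\big(1-(1-K/\Lambda)f_i\big)/\Lambda$, exactly $\Lambda$ honest experts speak, all in slot $i$.
- Otherwise no honest expert speaks.

Names are then drawn in a way that depends only on this outcome.

Condition (b) holds, since $\Pr[q^*\ne fq_M]\le K/\Lambda$. Every complete filling with an honest name in slot $i$ has probability affine in $f_i$. This gives (a), and with (4) it also gives $\zeta=0$. Finally, if $\nu_i$ is the number of honest speakers in slot $i$, then

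$$E[\nu_i\mid\text{scenario}]=1 . \tag{5}$$

**Reputation systems.** A *reputation system* holds one record per identity, initially just its name. On each item it may read the current reports, the records of the current speakers, a shared random string, and all earlier reports and labels with names erased. After seeing the label, it may rewrite the speakers' records. Record size and computation are unlimited. The taxed market and the algorithms of [1, 2] are of this form.

**Theorem 3** *(Limit of Reputation Systems) Let $\sigma_0>0$ and $\alpha>\rho(\sigma_0)$. There is no function $F$ for which a reputation system keeps $\alpha$ at $\sigma_0$ with overhead $nF(N/n)$.*

*Proof.* Give each slot $\Lambda$ seats, so that there are $W=K\Lambda$ seats. Each seat has its own pool of $\Lambda v$ names, of which a uniformly random $v$ are honest. Thus $n=Wv$ and $N=\Lambda n$.

On each item, apply the crowd rule and mark $\nu_i$ uniformly random seats of slot $i$ as honest. Fill each seat with a uniform name of the required status from its pool. By (5), given the scenario, each seat is honest with probability $1/\Lambda$. So each name, honest or not, speaks with probability exactly $1/(\Lambda v)$.

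Take $m=Cv$ for an integer $C>2WF(\Lambda)/\gamma$, and let $v\to\infty$. By Lemma 1, the claimed guarantee would give gain at least $(V+\gamma/2)m$ for every $H$. We compare with a *null* experiment in which all seats are filled uniformly and independently from their pools.

Fix an item $t$ and condition on all scenarios. Let $A$ start as the set of speakers on item $t$, and scan items $t-1,\dots,1$. Whenever an item has a speaker in $A$, retain it and add its speakers to $A$. The *trace* lists item $t$ and the retained items, with their indices and names. The forecast on item $t$ depends on names only through the trace.

Call a trace *good* if the final $A$ has at most $a$ members and each retained item had exactly one speaker in $A$ when it was scanned. In the null experiment,

$$E|A|\le W\big(1+W/(\Lambda v)\big)^m\le We^{CK}.$$

So the null trace is good except with probability at most $We^{CK}/a+ma^2/v^2$.

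We claim that, for fixed $a$, every good trace has the same probability in both experiments up to a uniform factor $1+o(1)$.

First consider the items that are not retained. Given $H$, two specified names both speak with probability at most $1/v^2$. In either experiment, an item therefore avoids the current $A$ with probability $1-|A|/(\Lambda v)+O(a^2/v^2)$. Together these items contribute a factor $1+O(1/v)$ to the ratio.

Each listed item contributes a factor $\phi(\xi)$, where $\xi\in\{0,1\}^W$ gives the statuses of its names. Here $\phi$ is the density of that item's seat statuses with respect to independent Bernoulli$(1/\Lambda)$ bits. Under the random choice of $H$, the statuses of at most $a$ names have this product law up to a factor $1+o(1)$.

By (5), averaging any $\phi$ over all but one coordinate gives 1. The last item retained has $W-1$ names that occur in no other factor, so its factor averages out. Removing the items in reverse order of retention shows that the product has mean 1. This proves the claim.

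Letting $v$ and then $a$ grow, the two laws of the trace are at total variation distance $o(1)$, uniformly in $t$ and the scenarios. The gain averaged over $H$ is thus at most $(V+o(1))m$, a contradiction. ∎

**Statistical queries.** A learner might do better by comparing many identities at once. In the model of [11], a *query of precision $\tau$* is any function from items (reports and label) to $[0,1]$. If its mean is $p$, the answer may be any number within $\max\{1/\tau,\sqrt{p(1-p)/\tau}\}$ of $p$. This is the accuracy that $\tau$ samples provide. After its queries, the learner outputs a forecasting rule.

**Theorem 4** *(Limit of Statistical Queries) Let $\sigma_0>0$, $\alpha>\rho(\sigma_0)$ and $\kappa\in(0,1)$. Let $n$ be a sufficiently large prime and $N=n^2$. Consider any learner that makes at most $2^{n^{\kappa/3}}$ queries of precision $\tau=n^{2-\kappa}$. There are an i.i.d. instance with $\sigma\le\sigma_0$ and $\zeta=0$, and valid answers, for which its rule has expected gain below $\alpha I/m$ per item.*

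*Proof.* Identify the names with $\mathbb F_n^2$ and put $k=\lceil n^{\kappa/3}\rceil$. Let $H$ range over the graphs of the $n^k$ polynomials of degree less than $k$. Two such sets share fewer than $k$ names.

Under the null law $P_0$, each name independently joins slot $i$ with probability $1/n$ for each $i$, and is otherwise silent. Under $P_H$, names outside $H$ do the same, while the crowd rule is applied with uniformly chosen members of $H$. Speakers within a slot are ordered by name. Both laws include the scenario. Constants below may depend on $K$ and $\Lambda$.

Let $\ell_H=dP_H/dP_0$. Given the scenario, a placement of $H$ with $j\le\Lambda$ speakers has probability at most $1/\binom nj$ under $P_H$, and at least $n^{-j}e^{-2K}$ under $P_0$. Hence $\ell_H=O(1)$.

For $Z\subseteq H$, let $\ell_Z$ be the likelihood ratio of the scenario and the placement of $Z$. By symmetry it does not depend on which $H\supseteq Z$ is used. Independence under $P_0$ gives $E_0\ell_H\ell_{H'}=E_0\ell_{H\cap H'}^2$.

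Let $|Z|\le k$ and condition on the scenario. Under both laws, a given name is in a given slot with probability $1/n$, by (5), and two given names both speak with probability $O(1/n^2)$. We split $E_0(\ell_Z-1)^2$ by the number of speakers from $Z$.

- *No speakers.* The two probabilities differ by $O(k^2/n^2)$, and the null probability is $\Omega(1)$.
- *One speaker.* There are at most $Kk$ outcomes. For each, the probabilities differ by $O(k/n^2)$, and the null probability is $\Omega(1/n)$.
- *Two or more.* These outcomes have null probability $O(k^2/n^2)$, and $\ell_Z=O(1)$.

Adding the contributions gives $E_0(\ell_H-1)(\ell_{H'}-1)=O(k^2/n^2)$ for $H\ne H'$.

Fix the learner's coins and answer each query $\varphi$ with its null mean $p_0$. Suppose this answer is invalid for $H$, whose true mean $p$ is at distance $\Delta$ from $p_0$. Then

$$\mathrm{Var}_0\,\varphi\le p_0(1-p_0)\le p(1-p)+\Delta<2\tau\Delta^2 .$$

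Let $\mathcal B$ be a nonempty family of such sets on which $p-p_0$ has one sign. Apply Cauchy–Schwarz to $\varphi-p_0$ and the average of $\ell_H-1$ over $\mathcal B$. This gives

$$\frac1{2\tau}\le O\Big(\frac1{|\mathcal B|}+\frac{k^2}{n^2}\Big).$$

Since $\tau k^2/n^2\to0$, we get $|\mathcal B|=O(\tau)$.

Treat the gain of the final rule, rescaled to $[0,1]$, as one more query. The null answers are then all valid except for $O(n^22^k)=o(n^k)$ sets $H$. For every other $H$, the rule gains at most $V+o(1)$ per item.

Now let the oracle for $H$ return $p_0$ whenever that is valid. Averaging over the coins and $H$ yields an $H$ with expected gain at most $V+o(1)$. By Lemma 1, this is less than $\alpha I/m$. ∎

**Polynomial time.** Our last bound allows any polynomial overhead. An *$\eta$-noisy disjunction* on $L$ variables is a pair of distributions $D^0,D^1$ on subsets of $[L]$, together with a hidden set $U$. A draw from $D^1$ meets $U$ with probability at least $1-\eta$, and a draw from $D^0$ meets it with probability at most $\eta$.

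A *weak learner* receives samples from both distributions and one further draw from $D^\chi$, where $\chi$ is a fair bit. It must guess $\chi$ with probability $\frac12+1/\mathrm{poly}(L)$. This is weak agnostic learning of disjunctions with balanced labels. The polynomial-time algorithms known to us need $\eta$ to be polynomially small [13]. For any constant $\eta$, obtaining constant advantage with a halfspace hypothesis is NP-hard [14].

**Theorem 5** *(Limit of Polynomial Time) Let $\sigma_0>0$, $\alpha>\rho(\sigma_0)$ and $\kappa>0$. Suppose a polynomial-time algorithm keeps $\alpha$ at $\sigma_0$ with overhead $\mathrm{poly}(N)\,m^{1-\kappa}$. Then, for some constant $\eta>0$, randomized polynomial-size circuits weakly learn all $\eta$-noisy disjunctions.*

*Proof.* Put $\eta=\delta/K$. Fix any finitely supported distribution $\mathcal D$ over $\eta$-noisy disjunctions. Draw $(D_i^0,D_i^1,U_i)$ from it independently for each slot $i$, on disjoint copies of $[L]$. The members of the sets $U_i$ are honest. Add silent identities so that $n=KL$ and $N=2KL$.

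On each item, fill the slots from $K$ down to $1$. Slot $i$ is drawn from $D_i^1$ if $f_i=1$ and no later slot contains an honest name. Otherwise it is drawn from $D_i^0$. Speakers within a slot are ordered by name.

Condition (b) of Lemma 1 follows from a union bound. For (a), let $\pi_i$ be the probability that draws from $D^0_{i+1},\dots,D^0_K$ all miss their hidden sets. If $x_i$ meets $U_i$, then all earlier slots use $D^0$. So the filling $(x_1,\dots,x_i)$ has probability

$$\Big[D_i^0(x_i)+f_i\,\pi_i\big(D_i^1(x_i)-D_i^0(x_i)\big)\Big]\prod_{l<i}D_l^0(x_l),$$

which is affine in $f_i$. For a suitable $m=\mathrm{poly}(L)$, the algorithm's expected average gain is therefore at least $V+\gamma/2$.

List the pairs $(i,t)$ in increasing order of slot, and then of item. Switch them one at a time to the rule "always draw from $D_i^0$". After all $Km$ switches the names are independent of the scenarios, and the expected average gain is at most $V$. So some switch $(i,t)$ lowers it by at least $\gamma/(2Km)$.

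In the experiments on either side of this switch, all slots before $i$ always use $D^0$. Hence $U_i$ is never consulted. Both experiments can be simulated from $m$ samples of each of $D_i^0$ and $D_i^1$, together with a challenge from $D_i^\chi$. The challenge is placed in slot $i$ of item $t$ when the original rule calls for $D_i^1$ there. Then $\chi=1$ gives the experiment before the switch, and $\chi=0$ gives the one after it.

Guess $\chi=1$ with probability $(1+\text{average gain})/2$. This guess is correct with probability at least $\frac12+\omega$, where $\omega=\gamma/(8Km)$. By averaging, we can fix the scenarios, the other slots and all coins. The result is a deterministic circuit with advantage $\omega$ on average over $\mathcal D$. Its size is bounded by a polynomial that does not depend on $\mathcal D$.

There are finitely many circuits of that size. By the minimax theorem, some distribution over them has advantage $\omega$ on every $\eta$-noisy disjunction. Their inputs have $(2m+1)L$ bits. By Hoeffding's inequality and a union bound, some sample of $O(mL/\omega^2)$ circuits matches that distribution's acceptance probability within $\omega/2$ on every input. Running a random member of this sample is the required weak learner. ∎

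The instances in this proof have small but possibly nonzero $\zeta$. Theorem 5 therefore concerns guarantees that tolerate selection bias, as those of the taxed market and of exponential weighting do. The instances in Theorems 3 and 4 have $\zeta=0$.

## 3 Conclusions and Future Work

Budgets bound the net harm that a sybil can do, but they allow it to convert an honest expert's information into permission to do harm. A quadratic tax on volume restricts this conversion. For quadratic loss and every $\sigma>0$, the resulting fraction $1/(2+2\sigma)$ is the exact threshold for reputation systems with overhead $nF(N/n)$. It is also the threshold for polynomial time with polynomial overhead, provided that noisy disjunctions are hard for circuits at every constant noise rate.

Three questions remain. Our lower bounds approach one half as $\sigma\to0$, but they do not exclude a better algorithm that relies on $\sigma$ being exactly zero. Our honest experts correctly discount the attackers' reports, and we do not know what survives when they can be misled. Finally, other proper scoring rules have their own maximal inequalities, and it would be interesting to know whether each leads to a tax and to a matching lower bound.
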